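# Stale Neighbors: The Sharp Worst-Case Speedup of SAFARI with Identical Clients and Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated algorithm SAFARI replaces each lost update by that of the nearest received client, using the distance measured when both clients last arrived. It was claimed to keep the linear speedup of FedAvg. We determine its speedup, the factor by which aggregation reduces the noise variance, for $m$ identical clients. We assume one local step, i.i.d. additive gradient noise with a density, and independent links of fixed reliability $p\in(0,1)$. After $O_p(\log m)$ rounds, the speedup for the worst noise in $\mathbb R^d$ is
$$\Theta_p\!\left((m/K)^{2\omega-1}\ln^{7/2-2\omega}(em/K)\right).$$
Here $K$ is the smaller of $m$ and the strict kissing number of $\mathbb R^d$, and $\omega=\omega(p)\in(1/2,1)$ is explicit. Thus linear speedup fails even for $d=1$, and the exponent tends to zero as $p\to1$. For isotropic Gaussian noise with $d\gg\log m$, the speedup is $m^{\gamma(p)+o(1)}$. The exponent $\gamma$ equals $1/2$ up to $p\approx0.444$, is smaller beyond that point, and tends to $6/13$. Finally, we construct clustered instances in dimension $O(m)$, with a third of the clients never heard. On these, no rule that treats each lost client using only its own distances guarantees more than constant speedup.

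## I. Introduction

Federated learning (FL) trains a model by averaging updates from many clients [2]. With $m$ clients, averaging divides the gradient variance by $m$, and at high accuracy it divides the number of rounds by $m$ as well. This is called linear speedup.

On unreliable links some updates are lost. Mao et al. [1] proposed SAFARI, in which the server records pairwise distances between client models and fills each gap with the nearest available model. Their Theorem 1 asserts the FedAvg rate, including linear speedup. Their Remark 1 asserts that losses have no effect when clients form clusters with identical objectives.

We find how much of this speedup is attainable. Our main results concern identical clients, where substitution creates no bias. The loss comes from many missing clients choosing the same surrogate. For an ordinary nearest-neighbor rule in fixed dimension, this costs a constant factor. SAFARI, however, compares distances measured in different rounds, and we show that this costs a power of $m$.

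Our contributions are as follows. The first three assume identical clients, one local step, a constant step size, i.i.d. additive noise with a density, and fixed link reliability $p$.

- We determine the worst-case speedup for all $m\ge5$ and all $d$, up to constants depending only on $p$ (Theorem 1). Discarding stale distances restores linear speedup in fixed dimension.
- We find the exact exponent for high-dimensional isotropic Gaussian noise. It has a phase transition in $p$ (Theorem 2).
- We show that these speedups determine the round complexity at high accuracy (Corollary 1). Hence Theorem 1 of [1] cannot hold with constants independent of $m$.
- For clustered clients in dimension $O(m)$, some of whom are never heard, we rule out more than constant speedup for every per-client rule based on distances (Theorem 3).

Section II gives background, and Section III specifies the algorithm. Section IV states the results, Section V tabulates the exponents, and Section VI concludes. Proofs are in the appendix.

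## II. Background and Related Work

### A. Federated Learning

The goal is to minimize $\mathcal L=\frac1m\sum_i\mathcal L_i$ over $\mathbb R^d$. In round $t$, client $i$ computes
$$x_i^t=x^t-\eta\big(\nabla\mathcal L_i(x^t)+\xi_i^t\big),$$
where $\xi_i^t$ is gradient noise. The server forms $x^{t+1}=\sum_jw_j^tx_j^t$, with weights supported on the clients it has received.

### B. Related Work

**Compensation for lost updates.** Wang and Xu [3] substitute the update of a "friend" found by time-averaged similarity. Their bound keeps a non-vanishing term proportional to the mean squared difference between friends' updates, so it does not determine the speedup. Other methods reuse stored updates [4], [5] or correct for availability without comparing clients [6]. We know of no earlier lower bound on the variance caused by SAFARI's record of distances.

**Nearest-neighbor weights.** Repeated use of one neighbor also drives the variance of matching estimators [7], [8]. When all candidates are compared with one query point, Stone's lemma [9] bounds the expected sum of squared weights by $O_d(1/m)$, uniformly over densities. Limiting constants are computed in [8], [10]. Theorem 1 shows that the order $1/m$ fails for stale distances. We use Stone's argument and the classical link between neighbor counts and kissing numbers.

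**Hubs.** In high dimension, a few points can be nearest to many others [11], [12]. The Gaussian approximation of distances in Appendix D goes back to [11]. For $n$ independent pairs of standard Gaussians with correlation $\rho$, the two maxima occur at the same index with probability $n^{-(1-\rho)/(1+\rho)+o(1)}$ [13]. At $\rho=1/3$ this predicts the value $1/2$ in Theorem 2. The new part of that theorem is the effect of staleness.

### C. A Motivating Example

Let $d=1$ and let the clients be identical. With equal probabilities, the noise is uniform on $[-1,1]$ ("tight") or on $[-4m,4m]$ ("diffuse"). Suppose everyone arrives in round $t-2$, and everyone except client 3 arrives in round $t-1$. In round $t$, client 3 arrives and half of the clients are lost.

A lost client $i$ chooses client 3 if $\xi_i^{t-2}$ and $\xi_3^{t-2}$ are tight while $\xi_i^{t-1}$ is farther than 2 from all other noises of its round. This has probability at least $1/16$. Hence $\mathbb Ew_3^t\ge1/32$, however large $m$ is.

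The time-varying links of [1] allow this pattern in every third round. With stable links, our task is to find how often a pair of clients sees something similar.

## III. Methods

### A. The Algorithm

We follow the experiments of [1], which use Euclidean distance and select the smallest entry. Since [1] does not specify an initialization, we make round 0 lossless.

**Algorithm 1 (SAFARI aggregation in round $t$).**

1. For every pair of received clients, set the entry $\rho_{ij}=\|x_i^t-x_j^t\|$. Keep all other entries.
2. Each missing client $i$ chooses the received client $j$ with the smallest $\rho_{ij}$.
3. Give each received client the weight $w_j^t=(1+c_j)/m$, where $c_j$ counts the clients that chose it. If nothing arrives, keep the model and set all weights to zero.

Define
$$V_t=\mathbb E\sum_j(w_j^t)^2 .$$
The weights do not depend on the noise of round $t$. For i.i.d. noise of variance $\sigma^2$, the aggregated noise therefore has variance $\sigma^2V_t$. We call $1/V_t$ the *speedup*.

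In the *fresh variant*, a missing client considers only entries measured at its own latest arrival. If no received client has such an entry, it chooses a received client uniformly.

### B. Core Concepts

Fix $t\ge1$ and assume the symmetric model of Section IV-A, with loss probability $q=1-p$.

**Collisions.** Let $\mathcal E$ be the event that clients 1 and 2 are missing in round $t$ and both choose client 3. The identity $(1+c_j)^2=1+3c_j+c_j(c_j-1)$ and symmetry give, for $m\ge5$,
$$\tfrac m3\,\mathbb P(\mathcal E)\le V_t\le \tfrac3m+m\,\mathbb P(\mathcal E). \tag{1}$$
Also $V_t\ge p/m$, by Cauchy–Schwarz.

**Ages.** Let $\mathcal H$ be the arrival history of clients 1, 2 and 3 through round $t$. For $i=1,2$, let $s_i$ be the last round before $t$ in which $i$ and 3 both arrived. The *age* $k_i$ is the number of arrivals of $i$ strictly between $s_i$ and $t$.

**Pools.** Number the arrivals of $i$ before round $t$ backward, as $0,1,2,\dots$. *Pool $k$* of client $i$ consists of the clients $j\ge4$ received in round $t$ whose entry $\rho_{ij}$ was measured at arrival $k$. Its *center* is the noise of $i$ in that round. Client 3's entry is measured from the center of pool $k_i$.

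Given $\mathcal H$, all centers are independent. The clients $j\ge4$ behave independently, and each lies in pool $k$ with probability between $p^2q^k$ and $q^k$.

## IV. Theoretical Analysis

**Notation.** The positive constants $c,C$, and those hidden in $\asymp$, depend only on $p$. The strict kissing number $K_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise distances greater than 1. Thus $K_1=2$. Also $K_d\ge e^{d/8}$, because the $60^\circ$ caps around a maximal family cover the sphere and each has measure at most $e^{-d/8}$. Put
$$K=\min\{m,K_d\},\qquad \Lambda=\ln(em/K).$$
Let $\omega=\omega(p)$ solve
$$q^2+2p\,q^{2-\omega}+p^2q^{1-2\omega}=1. \tag{2}$$
The left side increases with $\omega$. Comparison with $(p+q)^2$ shows that it is below 1 at $1/2$ and above 1 at $1$. Hence $\omega\in(1/2,1)$.

### A. Assumptions

These assumptions apply to everything except Theorem 3.

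- **Identical clients.** There are $m\ge5$ clients with the same $L$-smooth objective. They take one local step with a constant step size.
- **Noise.** The $\xi_i^t$ are i.i.d. Their law $\nu$ has a density, mean zero, and $\mathbb E\|\xi\|^2=\sigma^2$. Ties then have probability zero.
- **Links.** For $t\ge1$, each update arrives with probability $p\in(0,1)$, independently of everything else.

Under these assumptions $\rho_{ij}$ is $\eta$ times a distance between noise vectors, so $V_t$ depends on neither $\mathcal L$ nor $\eta$. All assumptions of [1] hold, with zero dissimilarity and all-ones masks. Padding with identically zero coordinates gives the same dynamics at any sparsity level.

### B. Two Lemmas

The first lemma gives the joint law of the ages. They are correlated, because a long absence of client 3 increases both.

**Lemma 1.** *For all $t\ge1$ and $k,k'\ge0$,*
$$\mathbb P(k_1=k,\ k_2=k')\le \frac{C\,q^{\omega(k+k')}}{\sqrt{1+k+k'}}.$$
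*Let $H_k$ be the event that clients 1 and 2 are missing and 3 is received in round $t$, with $s_1=s_2$ and $k_1=k_2=k$. If $t\ge C(1+k)$, then $\mathbb P(H_k)\ge c\,q^{2\omega k}/\sqrt{1+k}$.*

The second lemma bounds the chance that old entries win, for every noise law.

**Lemma 2.** *Let*
$$u_k=\frac1{(k+1)\,mq^k}\min\Big\{\frac{K_d}{mq^k},\frac1\Lambda\Big\}.$$
*Then $\mathbb P(\mathcal E\mid\mathcal H)\le C\sqrt{u_{k_1}u_{k_2}}$.*

### C. Speedup and Global Convergence

**Theorem 1.** *Under the assumptions of Section IV-A, let*
$$S=(m/K)^{2\omega-1}\Lambda^{7/2-2\omega}.$$

*(a) For every $\nu$ on $\mathbb R^d$ and every $t$, we have $V_t\le C/S$.*

*(b) For every $m,d,p$, some $\nu$ with bounded support has $V_t\ge c/S$ for all $t\ge C\Lambda$.*

*(c) The fresh variant has $V_t\le CK/m$ for every $\nu$ and $t$.*

**Remark 1.** In any fixed dimension, the worst-case speedup has order $m^{2\omega-1}(\ln m)^{7/2-2\omega}$. By part (c), stale entries cause the whole loss. For $d\ge8\ln m$ we have $S=1$, so the worst-case speedup is bounded.

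The noise in part (b) depends on $m$ and is designed to be hard. Linear speedup also fails for ordinary Gaussian noise.

**Theorem 2.** *Under the same assumptions, fix $p$ and let $\nu$ be an isotropic Gaussian. Let $m\to\infty$ with $d/\ln m\to\infty$. Put*
$$\gamma=\frac12-\frac{2\delta^2}{3+\delta},\qquad \delta=\max\Big\{0,\frac34-\omega\Big\}.$$
*Then $V_t=m^{-\gamma+o(1)}$ uniformly for $t\ge C\ln m$. The upper bound holds for all $t$.*

To translate these results into rounds, let $T_\varepsilon$ be the least $T$ for which one constant step size guarantees
$$\min_{t\le T}\mathbb E\|\nabla\mathcal L(x^t)\|^2\le\varepsilon^2$$
for all $L$-smooth $\mathcal L$ with $\mathcal L(x^0)-\inf\mathcal L\le\Delta$.

**Corollary 1.** *Fix $m,p,\nu,L,\Delta$. For all sufficiently small $\varepsilon$,*
$$c\,\liminf_tV_t\le\frac{\varepsilon^4\,T_\varepsilon}{L\Delta\sigma^2}\le C\sup_tV_t .$$
*Thus $T_\varepsilon\asymp L\Delta\sigma^2/(S\varepsilon^4)$ for the worst noise. For the noise of Theorem 2, $S$ is replaced by $m^{\gamma+o(1)}$.*

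**Comparison with FedAvg.** Averaging only the received models gives $V_t\le2/(pm)$. On identical clients, compensation can therefore be polynomially worse than ignoring the losses.

Theorem 1 of [1] would give $T_\varepsilon=O(1/(m\varepsilon^4))$, contrary to Corollary 1. The relevant step is the bound on the term $T_2$ in the proof of Lemma 2 of [1]. It treats the noises of the surrogates as uncorrelated, although many clients may share one surrogate.

### D. A Limit for All Per-Client Rules

One might try averaging distances over time, using several neighbors, or using soft weights. A *per-client rule* covers all of these. For each missing client $i$, it selects a probability vector $(\pi_{ij}^t)_j$ on the received clients. It may use $i$, the arrival history, shared randomness, and the distances from $i$ to every other client in all rounds so far. We grant it these distances even when updates were lost. The weights are $w_j^t=(1+\sum_i\pi^t_{ij})/m$.

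**Theorem 3.** *Let $m=3n\ge6$. There is a family of instances in $\mathbb R^{4n+1}$ with $\mathcal L_i(x)=\frac12\|x-\mu_i\|^2$, $\|\mu_i-\mu_j\|^2\le2$, and client-dependent discrete noise of variance at most 3. In each instance, $2n$ clients always arrive and $n$ never do. Every missing client shares its objective with a received client.*

*For every per-client rule, every $T\ge1$, all deterministic step sizes $\eta_t\in(0,1]$, and every fixed convex combination $\hat x$ of $x^0=0,x^1,\dots,x^T$, some instance has*
$$\mathbb E\|\nabla\mathcal L(\hat x)\|^2\ge\frac1{81T}.$$
*A rule that reads the whole distance matrix achieves $5/(mT)$ on every instance of the family.*

## V. Numerical Values

Solving (2) gives
$$q^{-\omega}=\frac{\sqrt{q-q^3+q^4}-q^2}{pq}.$$
Hence $\omega\to1/2$ and $\gamma\to6/13$ as $p\to1$. Substituting $3/4$ in (2) shows that $\gamma=1/2$ exactly when $p(q^{-1/4}+q^{-1/2})\le2q$, that is, for $p\le p_c\approx0.444$.

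| Reliability $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| Worst noise, fixed $d$: $2\omega-1$ | 0.90 | 0.67 | 0.44 | 0.23 | 0.06 | 0 |
| Gaussian noise, $d\gg\ln m$: $\gamma$ | 0.5 | 0.5 | 0.499 | 0.488 | 0.470 | 6/13 |

These values come from the formulas; we ran no experiments. They describe growth in $m$ at fixed $p$, and do not conflict with the ten-client experiments of [1].

## VI. Conclusion

For identical clients with one local step and equally reliable links, we determined SAFARI's worst-case speedup up to constants depending on $p$. Stale distances make it sublinear in every dimension. Removing them repairs the fixed-dimensional case. On clustered clients in high dimension, a distance-based rule must coordinate the choices of different missing clients to guarantee more than constant speedup. Sharp bounds for several local steps, and for the cosine similarity of [3], remain open.

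## Appendix

### A. Proof of Lemma 1

Scan the rounds $t-1,t-2,\dots$. Call a round *quiet* if client 3 does not arrive together with client 1 or 2. A round other than round 0 is quiet, with arrival vector $(0,0),(1,0),(0,1),(1,1)$ for clients 1 and 2, with respective probabilities $q^2,pq^2,pq^2,p^2q$.

Multiply each probability by $q^{-\omega}$ per arrival. By (2), this gives a probability law $Q$ with support $\{0,1\}^2$ and mean $\bar\mu=(\mu,\mu)$. Let $Z_n$ be the random walk with step law $Q$. For $n<t$, the first $n$ scanned rounds are quiet with arrival counts $v=(k,k')$ with probability
$$q^{\omega(k+k')}\,Q(Z_n=v). \tag{3}$$

The local central limit theorem [14] states that $nQ(Z_n=v)-\phi((v-n\bar\mu)/\sqrt n)\to0$ uniformly in $v\in\mathbb Z^2$. Here $\phi$ is the centered Gaussian density with the covariance of $Q$. In particular, $Q(Z_n=v)\le C/n$.

If $Z_n=v$, one half of the walk deviates from its mean by at least $\|v-n\bar\mu\|/2$. Apply Hoeffding's inequality to that half and the point bound to the other:
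$$Q(Z_n=v)\le \frac Cn\,e^{-c\|v-n\bar\mu\|^2/n}.$$
Only $n\ge(k+k')/2$ contribute. Hence the sum $G(k,k')$ of (3) over $n\ge0$ is at most $Cq^{\omega(k+k')}/\sqrt{1+k+k'}$.

The first non-quiet round fixes at least one age. The other age grows by $j$ or more with probability at most $q^{j-1}$, since client 3 must miss each further arrival. Therefore
$$\mathbb P(k_1=k,k_2=k')\le\sum_{j\ge0}q^{j-1}\big[G(k,k'-j)+G(k-j,k')\big],$$
where $G$ vanishes at negative arguments. The upper bound follows because $\sum_jq^{(1-\omega)j}\sqrt{1+j}<\infty$.

For the lower bound and large $k$, the local limit theorem gives $Q(Z_n=(k,k))\ge c/k$ whenever $|n-k/\mu|\le\sqrt k$. For each such $n$, require all three clients to arrive in round $t-n-1$, and require the stated pattern in round $t$. These requirements have probability at least $p^4q^2$, and the resulting events are disjoint. Summing (3) over these $n$ proves the claim. For bounded $k$, use $n=k$. ∎

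### B. Proof of Lemma 2

Write $F_x(r)=\nu(B(x,r))$, which is continuous in $r$. Let $X,Y\sim\nu$ be independent.

**Stone's lemma.** For every $y$ and $u>0$,
$$\nu\{x:F_x(\|x-y\|)\le u\}\le2K_du. \tag{4}$$
To prove this, let $w>0$ be the left side, and draw $x,x'$ independently from $\nu$ conditioned on this set. If their angle at $y$ is at most $60^\circ$ and $\|x'-y\|\le\|x-y\|$, then $x'\in B(x,\|x-y\|)$. So the angle is at most $60^\circ$ with probability at most $2u/w$.

Among $N$ such draws, the graph of pairs at angle above $60^\circ$ has no clique of size $K_d+1$. By Turán's theorem it has at most $(1-1/K_d)N^2/2$ edges. Taking expectations and letting $N\to\infty$ shows that the same probability is at least $1/K_d$. This proves (4).

**Decoupling the two clients.** Put $n_k=\lfloor(m-3)/2\rfloor p^2q^k\asymp mq^k$, and define
$$g_j(r)=\mathbb Ee^{-n_jF_X(r)},\qquad f_k(y)=\mathbb E\Big[e^{-n_kF_X(\|X-y\|)}\prod_{j<k}g_j(\|X-y\|)\Big].$$
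Assign disjoint sets of $\lfloor(m-3)/2\rfloor$ competitors from $\{4,\dots,m\}$ to clients 1 and 2. Condition on $\mathcal H$ and on all noises of clients 1, 2 and 3. Let $X_{i,j}$ be the center of pool $j$ of client $i$, and let $D_i=\|X_{i,k_i}-\xi_3^{s_i}\|$.

Each competitor assigned to $i$ independently beats client 3 with probability at least $\sum_{j\le k_i}p^2q^jF_{X_{i,j}}(D_i)$. Hence $\mathcal E$ has conditional probability at most
$$\prod_{i=1,2}\exp\Big(-\sum_{j\le k_i}n_jF_{X_{i,j}}(D_i)\Big).$$
Integrating over the centers gives
$$\mathbb P(\mathcal E\mid\mathcal H)\le\mathbb E\big[f_{k_1}(\xi_3^{s_1})f_{k_2}(\xi_3^{s_2})\mid\mathcal H\big]. \tag{5}$$

**Bounding the mean of $f_k$.** Given $X$, the distance $\|X-Y\|$ has distribution function $F_X$. Since $g_j\le g_k$ for $j<k$,
$$\mathbb Ef_k(Y)=\frac1{n_k}\int\prod_{j<k}g_j\,d(-g_k)\le\frac1{n_k}\int g_k^k\,d(-g_k)\le\frac1{(k+1)n_k}. \tag{6}$$

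**Bounding the supremum of $f_k$.** We claim that
$$\sup_yf_k(y)\le C\min\{K_d/n_k,\,1/\Lambda\}. \tag{7}$$
Dropping the product and using (4) gives $f_k(y)\le\int_0^\infty e^{-z}\,2K_dz/n_k\,dz=2K_d/n_k$.

The second bound is trivial for bounded $\Lambda$, since $f_k\le1$. So assume that $\Lambda$ exceeds a large constant, in which case $K=K_d$. Put $h=\lceil\Lambda/(2\ln(1/q))\rceil$. For $j\le h$ we have $n_j\ge cKe^{\Lambda/2}\ge4K\Lambda$. If $k\le h$, the first bound therefore suffices.

Let $k>h$, and consider a radius $r$ with $v=F_y(r)\ge1/\Lambda$. Apply (4) with $u=v/(4K)$. It shows that points $x\in B(y,r)$ of total mass at least $v/2$ satisfy $F_x(r)\ge F_x(\|x-y\|)>v/(4K)$. Thus, for $j\le h$,
$$g_j(r)\le1-\tfrac v2(1-e^{-1})\le e^{-v/4}.$$
At $r=\|X-y\|$, the variable $v$ is uniform on $[0,1]$. Hence $f_k(y)\le1/\Lambda+4/h$, which proves (7).

In (5), bound one factor by (7) and integrate the other by (6). Doing this in both orders and taking the geometric mean proves the lemma. ∎

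### C. Proof of Theorem 1

Let $k_*$ be the least $k\ge0$ with $mq^k\le K\Lambda$. Since $K\Lambda\le m$, we have $mq^{k_*}\asymp K\Lambda$. Also $1+k_*\asymp\Lambda$.

**Part (a).** If $K=m$, then $S=1$ and $V_t\le1$. Otherwise $K=K_d$. Lemmas 1 and 2, together with $(1+k+k')^2\ge(1+k)(1+k')$, give
$$\mathbb P(\mathcal E)\le C\Big(\sum_{k\ge0}(1+k)^{-3/4}z_k\Big)^2,\qquad z_k=\frac{q^{\omega k}}{\sqrt{mq^k}}\min\Big\{\frac K{mq^k},\frac1\Lambda\Big\}^{1/2}.$$
Below $k_*$, the sequence $z_k$ grows with ratio $q^{\omega-1}>1$. From $k_*$ on, it decays with ratio $q^{\omega-1/2}<1$. The sum is thus at most a constant times its term at $k_*$, and
$$m\,\mathbb P(\mathcal E)\le Cm\,\Lambda^{-3/2}\Big(\frac{K\Lambda}m\Big)^{2\omega}\frac1{K\Lambda^2}=\frac CS.$$
Since $S\le Cm$, (1) completes the proof.

**Part (b).** Take $K$ unit vectors with pairwise distances greater than $1+4r$, for some $r\in(0,1/4)$. Place a ball of radius $r$ at the origin (the *central ball*) and at each vector (the *satellites*). Let $\alpha=c_0/\Lambda$, with $c_0=c_0(p)$ small.

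With probability $\alpha$, a draw from $\nu$ is *tight*: it is uniform on these $K+1$ balls. Otherwise it is *diffuse*: it is uniform on a ball so large that every ball of radius 2 has probability at most $1/(200m)$. Centering and rescaling $\nu$ to variance $\sigma^2$ does not change the weights.

Condition on a history in $H_{k_*}$, and put $s=s_1=s_2$. Require that $\xi_1^s,\xi_2^s,\xi_3^s$ are tight, with $\xi_3^s$ in the central ball and the other two in satellites. This has probability
$$\frac{\alpha^3K^2}{(K+1)^3}\ge\frac{\alpha^3}{8K}.$$
Both distances to client 3 are then at most $1+2r$. For each $i\in\{1,2\}$, we bound the probability that a competitor has a distance this small.

- Pairs containing a diffuse vector contribute at most $1/100$ in total.
- Tight pairs in pools $k<k_*$ need a tight center. Some such center exists with probability at most $k_*\alpha$.
- A tight competitor in pool $k_*$ must lie in the central ball or in the satellite of $i$. The expected number is at most $K\Lambda\cdot2\alpha/(K+1)\le2\alpha\Lambda$.
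- A tight pair in a pool $k>k_*$ must share a ball or involve the central ball. Each pair is of this kind with probability at most $3\alpha^2/(K+1)$. These pools have expected total size at most $K\Lambda/p$, so they contribute at most $3\alpha^2\Lambda/p$.

For small $c_0$ the total is below $1/4$. So both clients choose client 3 with probability at least $1/2$. By Lemma 1 and (1), for $t\ge C\Lambda$,
$$V_t\ge cm\Big(\frac{K\Lambda}m\Big)^{2\omega}\Lambda^{-1/2}\,\frac1{K\Lambda^3}=\frac cS.$$

**Part (c).** One of the two pools numbered 0 is empty with probability at most $2(1-p^2)^{m-3}$. Otherwise a collision requires $k_1=k_2=0$, and client 3 must beat both pools. The proof of Lemma 2 bounds this probability by $Cu_0\le CK_d/m^2$. Now apply (1) and $V_t\le1$. ∎

### D. Proof of Theorem 2

Rescale so that $\nu=N(0,I_d)$, and put $\ell=\ln m$. Define
$$A(x)=\frac{d-\|x\|^2}{\sqrt{12d\ell}},\qquad B(x,y)=A(y)+\frac{2\langle x,y\rangle}{\sqrt{12d\ell}}.$$
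Minimizing $\|x-y\|$ is the same as maximizing the *score* $A(x)+B(x,y)$.

**Tail estimates.** We use the Gärtner–Ellis theorem [15] in the following form. Suppose that $\ell^{-1}\ln\mathbb Ee^{\ell\langle\lambda,W\rangle}\to\lambda^\top\Gamma\lambda/4$ for all $\lambda$, with $\Gamma$ positive definite. Put $I(w)=w^\top\Gamma^{-1}w$. Then $\mathbb P(W\in F)$ is at most $m^{-\inf_FI+o(1)}$ for closed $F$, and at least this for open $F$.

Take $W=(A(X),A(X'),B(X,Y),B(X',Y))$ with independent Gaussians $X,X',Y$. Then $\ell\langle\lambda,W\rangle$ is a sum of $d$ i.i.d. centered quadratic polynomials in Gaussians, each scaled by $\sqrt{\ell/(12d)}\to0$. Its log moment generating function is therefore asymptotic to half its variance. Computing covariances gives
$$I=3(a_1^2+a_2^2)+\tfrac98\big(b_1^2-\tfrac23b_1b_2+b_2^2\big)\ \ge\ \sum_{i=1,2}\big(3a_i^2+\tfrac34b_i^2\big), \tag{8}$$
with equality when $b_1=b_2$. If the second $Y$ is replaced by an independent copy, the rate is $\sum_i(3a_i^2+b_i^2)$, and the inequality still holds.

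Call $x$ *regular* if $|\|x\|^2/d-1|\le(\ell/d)^{1/4}$. A Gaussian vector is irregular with probability at most $2e^{-\sqrt{d\ell}/8}$, which decays faster than every power of $m$. For regular $x$ and $z=\lambda\sqrt{\ell/(12d)}$,
$$\ln\mathbb Ee^{\ell\lambda B(x,Y)}=zd-\frac d2\ln(1+2z)+\frac{2z^2\|x\|^2}{1+2z}=(1+o(1))\frac{\lambda^2\ell}4 .$$
Thus, for fixed $b>0$ and uniformly over regular $x$,
$$\mathbb P(B(x,Y)\ge b)=m^{-b^2+o(1)}. \tag{9}$$

Define
$$\Phi(b)=3(1-b)^2+\tfrac34b^2+\omega(1-b^2).$$
Its minimum on $[0,1]$ is $\Phi_*=\frac34-\frac{\delta^2}{3+\delta}$, attained at $b=3/(3+\delta)$. By (1), it suffices to show that $\mathbb P(\mathcal E)=m^{-2\Phi_*+o(1)}$. Write
$$a_i=A(\xi_i^{s_i}),\qquad b_i=B(\xi_i^{s_i},\xi_3^{s_i}),\qquad m^{\theta_i}=mq^{k_i},$$
and fix a small $\epsilon>0$.

**Upper bound.** Condition on $\mathcal H$. Consider a pool $k$ with $mq^k=m^\theta$, where $\theta\ge4\epsilon^2$, and with a regular center. Apply (9) at the largest multiple $b$ of $\epsilon$ not exceeding $\sqrt\theta-\epsilon$. Since $\theta-b^2\ge\epsilon^2$, the pool has a member with $B\ge\sqrt\theta-2\epsilon$, except with probability $\exp(-m^{\epsilon^2-o(1)})$.

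Put $J=\lceil3/\epsilon^2\rceil$. For large $m$ we have $\mathbb P(A(X)<-\epsilon)\le m^{-\epsilon^2}$. If $k_i\ge J$, one of the first $J$ pools therefore has a center with $A\ge-\epsilon$, except with probability $m^{-3}$. These pools have $\theta=1-o(1)$.

Outside an event of probability $O(m^{-3})$, the event $\mathcal E$ thus implies the following for $i=1,2$:

- If $\theta_i\ge4\epsilon^2$, then $b_i\ge\sqrt{\theta_i}-2\epsilon$.
- If $k_i\ge J$, then $a_i+b_i\ge1-4\epsilon$.
- If $k_i<J$, then $b_i\ge1-3\epsilon$.

Let $\bar b_i$ be $b_i$ clipped to $[0,1]$. In every case, $\theta_i\le\bar b_i^2+8\epsilon$ and $|a_i|\ge1-\bar b_i-4\epsilon$. Hence $R+R'\ge2\Phi_*-64\epsilon$, where
$$R=\omega(2-\theta_1-\theta_2),\qquad R'=\sum_i\big(3a_i^2+\tfrac34b_i^2\big).$$
For fixed $y\ge0$, Lemma 1 gives $\mathbb P(R\ge y)\le m^{-y+o(1)}$, and (8) gives $\mathbb P(R'\ge y\mid\mathcal H)\le m^{-y+o(1)}$. The variable $R$ is determined by $\mathcal H$. Splitting $[0,2\Phi_*]$ into intervals of length at most $\epsilon$ yields
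$$\mathbb P(\mathcal E)\le m^{-2\Phi_*+65\epsilon+o(1)}.$$

**Lower bound.** Let $b$ minimize $\Phi$, and let $k$ be least with $mq^k\le m^{b^2}$. For $t\ge C\ell$, Lemma 1 gives $\mathbb P(H_k)\ge m^{-2\omega(1-b^2)-o(1)}$.

Condition on a history in $H_k$. For $i=1,2$, require that $a_i>1-b+\epsilon$, that $b_i>b+\epsilon$, and that $\xi_i^{s_i}$ is regular. By (8), this has probability at least
$$m^{-6(1-b)^2-\frac32b^2-O(\epsilon)-o(1)}.$$
Both scores of client 3 now exceed $1+2\epsilon$. With conditional probability $1-o(1)$, nobody beats them, for three reasons:

- In pool $k$, the expected number of members with $B\ge b+\epsilon$ is $o(1)$, by (9).
- Pools numbered above $\ell^2$ have expected total size $o(1)$.
- The remaining $O(\ell^2)$ centers are all regular and have $A\le\epsilon$, with probability $1-o(1)$. By (9), the expected number of their members with $B\ge1+\epsilon$ is then $o(1)$.

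Hence $\mathbb P(\mathcal E)\ge m^{-2\Phi_*-O(\epsilon)-o(1)}$. Letting $\epsilon\to0$ completes both bounds. ∎

### E. Proof of Corollary 1

The argument is standard. Write $V^+=\sup_tV_t$ and $V^-=\liminf_tV_t$, and let $G_t=\mathbb E\|\nabla\mathcal L(x^t)\|^2$.

**Upper bound.** A round is nonempty with probability at least $p$. For $\eta\le1/L$, smoothness gives
$$\mathbb E\mathcal L(x^{t+1})\le\mathbb E\mathcal L(x^t)-\tfrac{p\eta}2G_t+\tfrac12L\eta^2\sigma^2V^+ .$$
Take $\eta=p\varepsilon^2/(2L\sigma^2V^+)$ and sum over $t$. Then $T\ge8L\Delta\sigma^2V^+/(p^2\varepsilon^4)$ suffices.

**Lower bound.** Take $\mathcal L=\lambda\|x\|^2/2$ with $\mathcal L(x^0)=\Delta$, so that $G_0=2\lambda\Delta$. If $\eta\lambda\ge2$, then $G_t$ never decreases. Otherwise, with $a=(1-\eta\lambda)^2$,
$$G_{t+1}\ge aG_t+(1-a)\,\eta\lambda\sigma^2V_t/2. \tag{10}$$

First let $\lambda=L$ and $\varepsilon^2<L\Delta/2$. Since $V_t\ge p/m$, (10) shows that success requires $\eta\le2m\varepsilon^2/(pL\sigma^2)$. Choose $t_0$ with $V_t\ge V^-/2$ for all $t\ge t_0$. For small $\varepsilon$ we have $a^{t_0}\ge1/2$. Then (10) gives $G_t\ge\min\{L\Delta,\eta L\sigma^2V^-/4\}$ for all $t$. Hence $\eta\le4\varepsilon^2/(L\sigma^2V^-)$.

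Now let $\lambda=2\varepsilon^2/\Delta$. Then $G_t\ge4\varepsilon^2(1-\eta\lambda)^{2t}$, so success requires
$$T\ge\frac1{2\eta\lambda}\ge\frac{L\Delta\sigma^2V^-}{16\varepsilon^4}.\qquad∎$$

### F. Proof of Theorem 3

Let $U$ be the set of missing clients. Take orthonormal vectors $e_0,e_1,\dots,e_m$ and $(v_i)_{i\in U}$. Client $j$ has noise $\pm r_je_j$, with independent fair signs. Then
$$\|x_i^t-x_j^t\|^2=\eta_t^2\big(\|\mu_i-\mu_j\|^2+r_i^2+r_j^2\big).$$
The family has two types of instance.

- **Type A.** Choose an injection $f$ from $U$ to the received clients. Set $\mu_i=\mu_{f(i)}=e_0+v_i$ for $i\in U$, and set all other means to 0. All $r_j^2$ equal 2.
- **Type B.** Choose a received client $j_0$. All means are 0. Set $r_{j_0}^2=1$ and all other $r_j^2=3$.

In both types, a missing client has squared distance $4\eta_t^2$ to one received client and $6\eta_t^2$ to every other client. Choose $f$ and $j_0$ uniformly. The information available for each $i\in U$ then has the same law in both types.

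Let $h_t$ be the expected weight that $i$ puts on its nearest client, averaged over $i\in U$. It is the same in both types. We can write $\hat x=\sum_{t<T}\alpha_ty^t$, where $y^t=\sum_jw_j^t(\mu_j-\xi_j^t)$, the $\alpha_t\ge0$ are deterministic, and $\sum_t\alpha_t\le1$. Put $M=\sum_t\alpha_th_t\le1$.

**Bias in type A.** Given $f(i)$ and the shared randomness, each other received client lies in $f(U)$ with probability $(n-1)/(2n-1)\le1/2$. Thus
$$\mathbb E\langle y^t,e_0\rangle\le\tfrac13\big(1+h_t+\tfrac12(1-h_t)\big)=\tfrac12+\tfrac16h_t .$$
The minimizer has $e_0$-coordinate $2/3$. Hence $\mathbb E\|\nabla\mathcal L(\hat x)\|^2\ge(1-M)^2/36$.

**Variance in type B.** The weights are independent of all signs, and $\mathbb Ew_{j_0}^t\ge h_t/3$. The $e_{j_0}$-coordinate alone gives
$$\mathbb E\|\nabla\mathcal L(\hat x)\|^2\ge\sum_t\frac{\alpha_t^2h_t^2}9\ge\frac{M^2}{9T}.$$

If $M\le1/3$, the first bound is at least $1/81$. Otherwise the second is at least $1/(81T)$. Some fixed instance is at least as bad as the average.

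**Using the whole matrix.** All missing clients have the same nearest client exactly in type B, so the matrix reveals the type. In type A, substituting $f(i)$ for $i$ makes $y^t$ an unbiased estimate of the minimizer, with variance $10/(3m)$. In type B, uniform weights give variance at most $9/(2m)$. With $\eta_t=1/(t+1)$, the iterate $x^T$ is the average of $y^0,\dots,y^{T-1}$. Its error is therefore at most $5/(mT)$. ∎
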